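# Bounding the Wavelet Entropy Error via the AM–GM Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph spectral entropy measures how evenly a signal spreads its energy over the Laplacian spectrum. Gao et al. (2023) proved that it differs from the entropy of a tight wavelet frame by at most the logarithm of the largest Coverage or Crossness of the frame. Their proof introduces a third entropy, compares it with the other two, and estimates the resulting gaps in two separate cases. We prove the same bound, under the same hypotheses, with one line of inequalities and its transpose. The exponential of the signed error is a weighted geometric mean, and the corresponding arithmetic mean is bounded by counting nonzero entries in a table. No joint entropy, conditional entropy or case analysis is needed.

## 1 Introduction

Graph autoencoders tend to push the energy of a signal into a narrow part of the spectrum, which harms the recovery of missing attributes. The MEGAE model of Gao et al. (2023) counters this by rewarding high spectral entropy. Evaluating that entropy requires the Laplacian eigenvectors, so MEGAE uses the entropy of the energies in a few wavelet bands instead. The main theorem of that paper, its Proposition 4.3, bounds the error of this substitution.

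The bound involves only two counts: how many eigenvalues a kernel touches, and how many kernels touch an eigenvalue. This suggests a question: *can the error be reduced to those counts in a single step?* We show that it can. Tabulate the energy by frequency and by band. The exponential of the signed error is then a geometric mean of the ratios of column sums to row sums. In the corresponding arithmetic mean, each weight is at most the denominator it meets, and only counting remains.

**Contributions.** This note offers the following.

- We prove the full bound of Gao et al. directly from the definitions and the weighted AM–GM inequality.
- We show that the proof is not a rewording of the joint entropy argument, since an intermediate term gives an estimate that the first step of that argument already loses.
- We check that neither one-sided constant can be improved in terms of Coverage and Crossness alone.

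## 2 Related Work

**Wavelet Entropy on Graphs.** Spectral graph wavelets are due to Hammond, Vandergheynst and Gribonval (2011), and the tight frames used in MEGAE come from Shuman et al. (2015). The theorem proved here belongs to Gao et al. (2023), as does the table $k_{im}$ below, which they call the auxiliary energy. They show that the entropy of this table dominates both the spectral and the wavelet entropy. Depending on the sign of the error, they then apply Jensen's inequality within each row or within each column. We know of no later proof of their theorem. We keep their table but never use its entropy.

**Entropy of Couplings.** The table is a joint distribution of a frequency $I$ and a band $J$. Standard facts about such pairs (Cover and Thomas 2006, Ch. 2; Kovačević, Stanojević and Šenk 2015, Sec. 2) condense the original argument to

$$H(I)\le H(I,J)=H(J)+H(I\mid J)\le H(J)+\log\max_m|\operatorname{supp}(I\mid J=m)|$$

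and its mirror image. This is the shortest form of that argument known to us, so we also compare against it in Section 4.2.

**Exponential Averages.** Bounding the mean of a logarithm by the logarithm of a mean is how the second law follows from the equality of Jarzynski (1997). The closest precedent for our first step is Albash et al. (2013, Eqs. (14)–(19) and (23)), who apply it to the ratio of output and input probabilities of a channel. That idea is not ours. Our observation is that, applied to the energy table and to its transpose, it yields Coverage and Crossness at once.

## 3 Preliminary

Section 3.1 fixes the setting, Section 3.2 recalls the two entropies, and Section 3.3 states the one inequality we use.

### 3.1 Problem Formulation

Let $L=U\Lambda U^T$ be the normalized Laplacian of an undirected graph on $N$ nodes. Here $U$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Eigenvalues are listed with multiplicity, and any orthonormal eigenbasis may be used.

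A nonzero signal $x\in\mathbb R^N$ has Fourier transform $\hat x=U^Tx$. Given real kernels $\hat g=\{\hat g_1,\dots,\hat g_M\}$, its wavelet transforms are

$$\mathcal W_{\hat g_m}(x)=U\hat g_m(\Lambda)U^Tx .$$

The task is to compare the spread of energy over the $N$ frequencies with its spread over the $M$ bands. Logarithms are natural, since another base only rescales both sides of the bound. We set $0\log0=0$.

### 3.2 Graph Spectral Entropy and Wavelet Entropy

**Definition 3.1 (Graph Spectral Entropy).** With $E_s=\sum_i\hat x_i^2$ and $p_i=\hat x_i^2/E_s$, set

$$\xi_s=-\sum_{i=1}^N p_i\log p_i .$$

**Definition 3.2 (Wavelet Entropy).** With $E_w=\sum_m\|\mathcal W_{\hat g_m}(x)\|_2^2$ and $q_m=\|\mathcal W_{\hat g_m}(x)\|_2^2/E_w$, set

$$\xi_w=-\sum_{m=1}^M q_m\log q_m .$$

### 3.3 Weighted AM–GM Inequality

For finitely many positive numbers $t_j$ and positive weights $w_j$ summing to $1$,

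$$\prod_j t_j^{w_j}\le\sum_j w_jt_j .$$

Indeed, if $A$ denotes the right side, then $\sum_jw_j\log(t_j/A)\le\sum_jw_j(t_j/A-1)=0$.

## 4 Bounding the Approximation Error

We state the theorem and explain its mechanism, then compare the argument with the earlier ones. Full proofs are in the Technical Appendix.

### 4.1 The Error as a Geometric Mean

**Definition 4.1 (Tight Frame, Coverage and Crossness).** The kernels form a *tight frame* if $\sum_m\hat g_m(\lambda_i)^2=1$ for every $i$. The *Coverage* of kernel $m$ and the *Crossness* of frequency $i$ are

$$C_m=\#\{i:\hat g_m(\lambda_i)\ne0\},\qquad R_i=\#\{m:\hat g_m(\lambda_i)\ne0\}.$$

Write $C=\max_mC_m$ and $R=\max_iR_i$.

**Proposition 4.2 (Approximation Error; Gao et al. 2023).** *For every tight frame and every nonzero signal,*

$$-\log R\le\xi_s-\xi_w\le\log C .$$

*In particular,*

$$|\xi_s-\xi_w|\le\max\big(\{\log C_m\}_{m=1}^M\cup\{\log R_i\}_{i=1}^N\big).$$

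The proof is in Appendix A. Its mechanism is as follows. Let $k_{im}$ be the fraction of the total energy that frequency $i$ sends to band $m$. This table has row sums $p_i$ and column sums $q_m$. Running over its nonzero entries,

$$e^{\xi_s-\xi_w}=\prod\Big(\frac{q_m}{p_i}\Big)^{k_{im}}\le\sum\frac{k_{im}}{p_i}\,q_m\le\sum q_m\le C .$$

Transposing the table gives the other side.

### 4.2 Comparison with Earlier Arguments

Table 1 lists what each argument uses once the energy table has been formed.

| Argument | Further entropies | Steps |
|---|---|---|
| Gao et al. (2023) | Joint | Two comparisons with the joint entropy; a split on the sign of the error; Jensen in each row; a different Jensen estimate in each column |
| Chain rule form (Section 2) | Joint and conditional | Chain rule; nonnegativity of conditional entropy; the bound $H\le\log(\text{support size})$ for each conditional law; symmetry |
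| This note | None | AM–GM on the whole table; an entry is at most its row sum; symmetry |

*Table 1: Ingredients of three proofs of Proposition 4.2.*

The chain rule form also fits on one line, but only by quoting three facts about entropy. The last of them, the support bound, is itself the case $M=1$ of Proposition 4.2. For $M=1$ our line becomes the usual proof of that bound, namely $\prod_{p_i>0}(1/p_i)^{p_i}\le\#\{i:p_i>0\}$. Thus the general theorem costs essentially the same as the special case that the chain rule form takes as an input.

The two routes also pass through different quantities. Stopping our line just after AM–GM replaces Coverage by the squared mass of a kernel.

**Proposition 4.3 (Kernel Mass and Sharpness).**

1. *For every tight frame and nonzero signal, $\xi_s-\xi_w\le\log V$, where $V=\max_m\sum_i\hat g_m(\lambda_i)^2\le C$.*
2. *For all integers $c,r\ge1$ there are a graph and a tight frame with $C=c$ and $R=r$ for which each one-sided bound in Proposition 4.2 is attained by some signal.*

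The proof is in Appendix B. We claim no novelty for the first part. It also follows from the inequality of Albash et al. (2013), or from the fact that observational entropy dominates von Neumann entropy (Buscemi, Schindler and Šafránek 2023, Theorem 1).

**Discussion.** The first part separates the two methods. Take $M=N\ge2$, constant kernels $\hat g_m=N^{-1/2}$, and a signal with all $p_i=1/N$. Then $V=1$, and we obtain $\xi_s-\xi_w\le0$, which is exact. The joint entropy here is $2\log N$, while $\xi_s=\log N$. An argument that starts by replacing $\xi_s$ with the joint entropy has therefore already lost $\log N$.

## 5 Conclusion

The error bound behind MEGAE follows from comparing a geometric mean with an arithmetic mean. Coverage and Crossness enter in the same way, as bounds on the number of nonzero entries in a column and in a row of one table. This gives the theorem at full strength, with sharp constants and no auxiliary entropy.

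## Technical Appendix

Appendix A is the complete proof of the main theorem. Appendix B proves the supplementary claims, on which Appendix A does not depend.

### A Proof of Proposition 4.2

*Proof.* Put $k_{im}=\hat g_m(\lambda_i)^2p_i$. By tightness, row $i$ sums to $p_i$, so the whole table sums to $1$. Since $U$ is orthogonal, column $m$ sums to $\|\mathcal W_{\hat g_m}(x)\|_2^2/E_s$. These column sums total $1$, so $E_w=E_s$ and column $m$ sums to $q_m$.

Let $S=\{(i,m):k_{im}>0\}$. On $S$ we have $0<k_{im}\le\min(p_i,q_m)$. Grouping terms by rows gives $\xi_s=-\sum_Sk_{im}\log p_i$, and grouping by columns gives $\xi_w=-\sum_Sk_{im}\log q_m$. By AM–GM with weights $k_{im}$,

$$e^{\xi_s-\xi_w}=\prod_S\Big(\frac{q_m}{p_i}\Big)^{k_{im}}\le\sum_S\frac{k_{im}}{p_i}\,q_m\le\sum_Sq_m\le C,\tag{1}$$

$$e^{\xi_w-\xi_s}=\prod_S\Big(\frac{p_i}{q_m}\Big)^{k_{im}}\le\sum_S\frac{k_{im}}{q_m}\,p_i\le\sum_Sp_i\le R.\tag{2}$$

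The final steps hold because each $m$ occurs in at most $C$ pairs of $S$, each $i$ occurs in at most $R$ pairs, and $\sum_mq_m=\sum_ip_i=1$. Taking logarithms finishes the proof. ∎

### B Proof of Proposition 4.3

*Proof.* For the first part, $k_{im}/p_i=\hat g_m(\lambda_i)^2$ on $S$. Hence the first sum in (1) is at most $\sum_mq_m\sum_i\hat g_m(\lambda_i)^2\le V$. Tightness gives $\hat g_m(\lambda_i)^2\le1$, so $V\le C$.

For the second part, take the path on $c+1$ nodes. Its normalized Laplacian has the distinct eigenvalues $\lambda_i=1-\cos(\pi(i-1)/c)$ for $i=1,\dots,c+1$. Let $u_1,\dots,u_{c+1}$ be corresponding orthonormal eigenvectors. Choose the kernels as follows:

- $\hat g_1$ equals $1$ at $\lambda_1,\dots,\lambda_c$ and $0$ at $\lambda_{c+1}$.
- Each of $\hat g_2,\dots,\hat g_{r+1}$ equals $r^{-1/2}$ at $\lambda_{c+1}$ and $0$ at the other eigenvalues.

This frame is tight, with $C=c$ and $R=r$. The signal $u_1+\dots+u_c$ has $\xi_s=\log c$ and $\xi_w=0$. The signal $u_{c+1}$ has $\xi_s=0$ and $\xi_w=\log r$. ∎
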